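# The edge of the prior and the price of myopia in Bayesian adaptive estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The myopic strategy places each trial where the ratio of expected information gain to expected cost is largest. We ask how much extra budget it needs to gain as much expected information as the globally optimal strategy gains with budget $B$. We consider smooth generalized linear models with finitely many outcomes and bounded, outcome-dependent costs. The prior lives on a convex polytope, and its density behaves as the $k$-th power of the distance to each facet. We show that the extra budget is $O(B^{(1-k)/2})$ for $0\le k<1$ and $O(\log B)$ for $k\ge1$. Under a rigidity condition on the locally optimal design, the first bound is the *exact order*. The condition holds for the threshold and slope of a logistic psychometric function with known guessing and lapsing rates, mean cost bounded away from zero, and a sufficiently wide stimulus range. With a uniform prior, myopia then costs $\Theta(\sqrt B)$, and planning blocks of any fixed number of trials does not change this order.

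## 1 Introduction

An experimenter estimates an unobservable random variable $\Theta\in\mathbb R^d$ from a sequence of trials. Trial $t$ has a *placement* $X_t\in\mathsf X$, which is a function of the earlier results. Given the past and $\Theta=\theta$, its result has distribution $p(\cdot\mid X_t,\theta)$. Observing the result $Y_x$ of a placement $x$ incurs a random cost $C_x$.

We adopt the goal of Kujala (2008). A new trial may be started as long as the total cost is at most a budget $B$, and the mutual information of $\Theta$ and the data is to be maximized. Let $V(B)$ be its supremum over all strategies. The *myopic strategy* proposed in that work chooses, after the results $\mathbf y$,

$$X_{t+1}\in\arg\max_{x\in\mathsf X}\frac{\mathrm I(\Theta;Y_x\mid\mathbf y)}{\mathrm E(C_x\mid\mathbf y)}.$$

Ties are broken by any fixed rule. For constant costs, this is the usual greedy strategy. If $G(B)$ is its expected information gain, then the *price of myopia* is

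$$S(B):=\inf\{s\ge0: G(B+s)\ge V(B)\}.$$

For unit costs, this is the number of additional trials that the greedy strategy needs to catch up with full dynamic programming.

The rest of this section reviews earlier work and states our assumptions. Section 2 verifies them in two examples. Section 3 bounds $S(B)$ from above and, under a rigidity condition, from below. The estimates on posterior distributions are proved in an appendix.

### 1.1 Myopic and global strategies

Greedy information maximization is a standard way of estimating the threshold and slope of a psychometric function (Kontsevich and Tyler, 1999). Simulations have suggested that planning ahead adds little (King-Smith et al., 1994; Kim et al., 2017). On the other hand, Kujala (2008, Example 2.3) constructs a non-smooth model in which the greedy strategy is worse than the optimal one by an arbitrarily large factor, and points out how little is known about their relative efficiency.

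For finitely many hypotheses, Chen et al. (2015) give a guarantee in which the budget is multiplied by a factor depending on the noise and the number of hypotheses. For smooth models, Paninski (2005) and Kujala (2016) show that the myopic strategy is asymptotically D-optimal, the latter also under random costs. Related results for rules based on Fisher information are due to Freise et al. (2021) and Li and Zhao (2024). Several of these asymptotic results cover more models than ours. However, they identify a limiting efficiency, which does not distinguish between losses of $1$, $\log B$ and $\sqrt B$ trials. In Gaussian models, myopic acquisition can eventually be exactly optimal (Liang et al., 2017).

We find that the loss can grow as a power of $B$ in the most familiar two-parameter problem, and that the exponent is set by the edge of the prior. Edge corrections to the information of a fixed Gaussian experiment are familiar from peak-limited channels (McKellips, 2004). The point here is that the myopic strategy and the optimal strategy obtain *different* corrections.

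### 1.2 Models and priors

The following assumptions hold throughout.

1. The space $\mathsf X$ is compact metric, the results lie in a finite set, and $p(y\mid x,\theta)=\bar p(y\mid x,f_x\theta)$. The matrices $f_x$ are continuous in $x$ and have no common nonzero null vector.
2. The function $\bar p(y\mid x,\eta)$ is defined and positive for all vectors $\eta$. It and all its $\eta$-derivatives are jointly continuous. For each $x$, the map $\eta\mapsto\bar p(\cdot\mid x,\eta)$ is injective with injective differential.
3. The cost $C_x$ is a nonnegative function of $x$ and the result, continuous in $x$, with mean $c_x(\theta)>0$. Its largest value is denoted by $\bar c$.
4. The prior is supported on a $d$-dimensional compact convex polytope $K$, where it has density
$$\pi(\theta)=\pi^\circ(\theta)\prod_j l_j(\theta)^k.$$
Here $l_j$ is the signed distance to the hyperplane of the $j$-th facet, $\pi^\circ$ is smooth and positive near $K$, and $k\ge0$ is the *edge exponent*.

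Uniform and truncated normal priors have $k=0$. Products of $\mathrm{Beta}(k+1,k+1)$ priors have exponent $k$.

We write $c,C$ for positive constants that may change from line to line. On $K$, the function $\varrho:=\min_j l_j$ is the distance to the boundary, and

$$\Pr\{\varrho(\Theta)\le r\}\le Cr^{k+1}.\tag{1}$$

After $t$ trials, the posterior $\pi_t$ has mean $m_t$, covariance $\Sigma_t$ and differential entropy $h_t$. We put $\sigma_t^2:=\operatorname{tr}\Sigma_t$. The total cost is $b_t$, expectation given the data is $\mathrm E_t$, and the expected information gain of a next trial at $x$ is $I_t(x)$.

Let $J_x(\theta)$ be the Fisher information matrix of $Y_x$, and let $Q_x:=f_x^Tf_x$. Compactness gives, uniformly in $x$ and $\theta,\vartheta\in K$,

$$\mathrm{KL}\big(p(\cdot\mid x,\theta)\,\|\,p(\cdot\mid x,\vartheta)\big)\asymp|f_x(\theta-\vartheta)|^2,\qquad J_x(\theta)\asymp Q_x,\qquad I_t(x)\asymp\operatorname{tr}(Q_x\Sigma_t).\tag{2}$$

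For the last relation, note that $I_t(x)$ is comparable to the mean squared distance between the vectors $p(\cdot\mid x,\vartheta)$ at two independent posterior draws.

### 1.3 Locally optimal designs

Let $M(\theta)$ maximize $\log\det$ over the convex hull of the matrices $J_x(\theta)/c_x(\theta)$. It is positive definite, unique, and continuous in $\theta$. Put $N:=M^{-1}$ and $\varphi:=\log\det M$. The first-order optimality condition (Kiefer and Wolfowitz, 1960) says that

$$\Delta_x(\theta):=c_x(\theta)-\frac1d\operatorname{tr}\big(N(\theta)J_x(\theta)\big)\ge0.$$

We call $x$ *efficient* at $\theta$ if $\Delta_x(\theta)=0$. Only efficient placements contribute to $M(\theta)$. The *waste* of $t$ trials is $R_t:=\sum_{s\le t}\Delta_{X_s}(\Theta)$.

**Definition 1.1.** Let $\theta_*$ lie in the relative interior of a facet with inward unit normal $\nu$. We call $\theta_*$ *rigid* if the following holds. For every $\lambda>0$ and every positive definite $A$ in the convex hull of $\{J_x(\theta_*):x\text{ is efficient at }\theta_*\}$, no placement that is efficient at $\theta_*$ maximizes

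$$x\mapsto\operatorname{tr}\big((A+\lambda\nu\nu^T)^{-1}J_x(\theta_*)\big)/c_x(\theta_*).$$

In words, extra knowledge about the normal coordinate moves the best next placement away from the efficient ones.

## 2 Examples

### 2.1 Threshold and slope

**Example 2.1.** Let $\mathsf X$ be a compact interval and let

$$\Pr\{Y_x=1\mid\alpha,\beta\}=\psi\big(\beta(x-\alpha)\big),\qquad\psi(\eta)=\gamma+\frac{1-\gamma-\delta}{1+e^{-\eta}},$$

with known guessing and lapsing rates $\gamma,\delta\ge0$, $\gamma+\delta<1$. A result $y\in\{0,1\}$ costs $\kappa_y\ge0$. We assume that the mean cost $\kappa_1\psi+\kappa_0(1-\psi)$ is bounded away from zero on $\mathbb R$. This covers unit costs and, if $\delta>0$, the cost per failure of Kujala (2008, Sec. 3.4).

The pair $(\alpha,\beta)$ ranges over a rectangle with $\beta>0$, with independent rescaled $\mathrm{Beta}(k+1,k+1)$ priors. In the coordinates $\theta=(-\alpha\beta,\beta)$, the rectangle becomes a trapezoid, $f_x=(1,x)$, and Assumptions 1–4 hold.

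**Proposition 2.1.** *In Example 2.1, let $\theta_*$ lie in the relative interior of a side $\beta=\mathrm{const}$. With placements allowed on all of $\mathbb R$, exactly two placements are efficient at $\theta_*$. If both lie in the interior of $\mathsf X$, then $\theta_*$ is rigid.*

*Proof.* We have $J_x/c_x=w(\eta)f_x^Tf_x$ with $\eta=f_x\theta_*$. Writing $u=e^\eta$, $u_1=\gamma+(1-\delta)u$ and $u_0=1-\gamma+\delta u$, we obtain

$$\frac1{w(\eta)}=\frac{u_0u_1(1+u)(\kappa_0u_0+\kappa_1u_1)}{(1-\gamma-\delta)^2u^2}.$$

This is a combination of powers of $e^\eta$ with nonnegative coefficients. By the assumption on costs, both positive and negative powers occur. Hence $w$ decays exponentially at both ends, an optimal design on $\mathbb R$ exists, and $(1/w)''''>0$.

Up to a positive factor, $\Delta_x$ equals $1/w$ minus a quadratic in $\eta$. It therefore has at most four zeros counted with multiplicity. As it is nonnegative, it has at most two distinct zeros. At least two are needed for $M$ to be nonsingular. Call them $x_1,x_2$. Restricting the placements to $\mathsf X$ changes neither $M(\theta_*)$ nor these points.

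Put $z(x)=\sqrt w f_x^T$ and choose linear coordinates in which $z(x_i)$ is the $i$-th unit vector. Then $M$ is half the identity, so $|z(x)|\le1$ with equality at $x_1,x_2$. Thus $z'(x_i)\perp z(x_i)$. Also $z'(x_i)\ne0$, because $z$ and $z'$ are linearly independent.

In these coordinates, every $A$ in Definition 1.1 is diagonal. The normal $\nu$ is proportional to $f_{x_2}^T-f_{x_1}^T$, so both of its coordinates are nonzero. Hence $\Sigma=(A+\lambda\nu\nu^T)^{-1}$ has a nonzero off-diagonal entry. The derivative $2z'(x_i)^T\Sigma z(x_i)$ of the objective is then nonzero for $i=1,2$. □

### 2.2 Planning several trials

Kujala (2008, Sec. 1.7) suggests improving the greedy strategy by treating decision trees of a fixed depth as single observations.

**Example 2.2.** In the *block model* of depth $j$, a placement is a tree of $j$ adaptive trials, which is executed in full. Its result is the path followed, and its cost is the sum of the costs along that path.

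**Proposition 2.2.** *The block model satisfies Assumptions 1–4, and every rigid point of the original model is rigid in it.*

*Proof.* Stack the matrices $f_x$ of all nodes. The path probabilities smoothly determine the distribution at each node, so the assumptions are inherited.

The Fisher information and mean cost of a tree are the sums of those of its nodes, weighted by the positive probabilities of reaching them. Therefore $M$ is unchanged. A tree is efficient exactly when all its nodes are, and it maximizes the ratio in Definition 1.1 exactly when all its nodes do. Finally, that definition is unaffected by positive scaling of $A$. □

## 3 The price of myopia

### 3.1 The order of the price

Define

$$\Phi(B):=h_0+\frac d2\log\frac B{2\pi e}+\frac12\mathrm E\varphi(\Theta).$$

This is the usual asymptotic formula for mutual information (Clarke and Barron, 1990), evaluated at the locally optimal design.

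**Theorem 3.1.** *Under Assumptions 1–4, put $s_k(B)=B^{(1-k)/2}$ if $k<1$ and $s_k(B)=\log B$ if $k\ge1$. Then, for all large $B$,*

$$\Phi(B)-C\frac{s_k(B)}B\le G(B)\le V(B)\le\Phi(B)+C\frac{s_k(B)}B,$$

*and $S(B)\le Cs_k(B)$.*

**Theorem 3.2.** *Suppose in addition that $0\le k<1$ and that a rigid point exists. Then, as $B\to\infty$,*

$$V(B)-G(B)\asymp B^{-(1+k)/2},\qquad S(B)\asymp B^{(1-k)/2}.$$

**Corollary 3.3.** *In Example 2.1, take a uniform prior and an interval $\mathsf X$ as in Proposition 2.1. The extra budget that the myopic strategy needs to reach $V(B)$ is of order $\sqrt B$. The same holds for the myopic strategy on blocks of any fixed depth.*

*Proof.* Apply Theorem 3.2 with Propositions 2.1 and 2.2. The optimal value $V_j$ of the block model satisfies $V(B)\le V_j(B)\le V(B+j\bar c)$, so the order is the same whether $V$ or $V_j$ is the target. □

### 3.2 Heuristics

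Suppose that $\Theta$ is at a small distance $r$ from a facet. For about $r^{-2}$ trials, the posterior is pressed against the facet. The normal coordinate then looks better known than the trials alone would make it, and the myopic strategy moves to inefficient placements. Later the posterior detaches from the facet. The apparent advantage disappears, but a cost of order $r^{-2}$ has been wasted. This happens with probability of order $r^{k+1}$, and taking $r$ to be a large multiple of $B^{-1/2}$ gives the order $B^{(1-k)/2}$.

This argument does not yet give a better strategy. When $\Theta$ is within $B^{-1/2}$ of the facet, adapting to the edge can be useful, by an amount of the same order. In Section 3.6 we construct a strategy that imitates the myopic one there and avoids its waste farther inside.

### 3.3 Accounting for the information

We write $Z=O_*(a)$ if, for every $q\ge1$,

$$\mathrm E(|Z|^q\mid\Theta=\theta)\le C(q)\,a^q$$

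uniformly in the time or budget and in $\theta$ in the interior of $K$. The bound $a$ may depend on $\theta$. Such bounds can be added and multiplied. Writing $\Pr_\theta$ for the probability given $\Theta=\theta$, we have for any event $E$

$$\mathrm E(|Z|;E)\le C\int a(\theta)\Pr\nolimits_\theta(E)^{1/2}\pi(\theta)\,d\theta.\tag{3}$$

Let $\ell_t$ be the log-likelihood, and define

$$H_t:=-\nabla^2\ell_t,\qquad F_t:=\sum_{s\le t}J_{X_s},\qquad A_t:=\sum_{s\le t}Q_{X_s},\qquad\|v\|_t^2:=v^TA_tv.$$

The resolution of the design at the true value $\theta$ is

$$\rho_t:=\sup\{|\vartheta-\theta|:\vartheta\in K,\ \|\vartheta-\theta\|_t\le1\}.$$

Adding trials cannot increase it.

A family of experiments indexed by $n$, with $T$ trials, is *regular* if $\rho_T=O_*(n^{-1/2})$ and $\Pr_\theta\{T>t\}\le Ce^{-ct}$ for $t\ge Cn$. By Azuma's inequality, the second condition holds whenever the budget is $O(n)$. Lemma A.2 shows that the myopic strategy is regular, both with $n$ trials and with budget $n$. An event is *negligible* if its probability is $O(n^{-q})$ for every $q$, uniformly in $\theta$.

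The influence of the edge is measured by

$$\varepsilon_n:=\min\Big\{1,\frac1{\varrho\sqrt n}\Big\},\qquad\omega_n:=\frac1n+\varepsilon_n^3,\qquad\Gamma_n:=-\mathbf 1\{\varrho\sqrt n>1\}\nabla^2\log\pi,$$

all evaluated at the true value. Note that $\varepsilon_n\ge cn^{-1/2}$ and $|\Gamma_n|\le Cn\varepsilon_n^2$.

**Proposition 3.4.** *In a regular family indexed by $B$,*

$$-h_T=\frac d2\log\frac B{2\pi e}+\frac{\varphi(\Theta)}2+\frac{\operatorname{tr}(N(\Theta)\Gamma_B)}{2B}+\frac d{2B}(b_T-B-R_T)-D+\xi+O_*(\omega_B).\tag{4}$$

*Here $\xi=O_*(B^{-1/2})$, $\mathrm E\xi=0$ and $D\ge0$. With $a_T:=|F_T(\Theta)/B-M(\Theta)|$,*

$$c\min\{1,a_T^2\}-O_*(\omega_B)\le D\le O_*(1)\,a_T^2+O_*(\omega_B),\tag{5}$$

*where $c$ depends only on the model and $K$.*

*Proof.* Put $\tilde M:=\big(\Sigma_T^{-1}+H_T(\Theta)-H_T(m_T)\big)/B$. By Lemma A.3,

$$h_T=\tfrac12\log\det(2\pi e\Sigma_T)+O_*(\omega_B),\qquad\tilde M=\frac{H_T(\Theta)+\Gamma_B}B+O_*(\omega_B).$$

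The same lemma gives $(B\Sigma_T)^{\pm1}=O_*(1)$ and $\tilde M-(B\Sigma_T)^{-1}=O_*(B^{-1/2})$. Outside a negligible event, on which we set $D=0$, we thus have $\tilde M\ge\frac12(B\Sigma_T)^{-1}$. Taylor's theorem then gives

$$-\log\det(B\Sigma_T)=\log\det\tilde M-\operatorname{tr}\big(\Sigma_T\nabla H_T(m_T)[\Theta-m_T]\big)+O_*(1/B).$$

The linear term is $O_*(B^{-1/2})$ and has mean zero given the data.

If $\lambda_i$ are the eigenvalues of $N(\Theta)\tilde M$, then

$$\log\det\tilde M=\varphi(\Theta)+\operatorname{tr}(N(\Theta)\tilde M)-d-2D,\qquad 2D:=\sum_i(\lambda_i-1-\log\lambda_i).$$

Given $\Theta$, the process $\operatorname{tr}(N(\Theta)H_t(\Theta))-d(b_t-R_t)$ is a martingale with bounded increments. Its value at $T$ has mean zero and is $O_*(\sqrt B)$. Collecting the two terms of mean zero into $\xi$ proves (4).

Finally, $c\min\{1,(\lambda-1)^2\}\le\lambda-1-\log\lambda\le(\lambda-1)^2/\lambda$, and $|\tilde M-F_T(\Theta)/B|^2=O_*(\omega_B)$. These bounds give (5). □

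### 3.4 The upper bound

**Proposition 3.5.** *For large $B$, we have $V(B)\le\Phi(B)+C\,\mathrm E\varepsilon_B^2$.*

*Proof.* Fix finitely many placements whose matrices $Q_x$ have a positive definite sum, and a small $a>0$. Take any strategy. If it ends with $\lambda_{\min}(A_T)<aB$, append $\lceil aB\rceil$ trials at each of the fixed placements. This cannot decrease the information, and the extended experiments are regular, uniformly over the strategies.

Apply (4). When nothing is appended, $b_T-B\le\bar c$. Otherwise $(b_T-B)/B\le Ca$, but also $\lambda_{\min}(F_T)/B\le Ca$, so that $a_T\ge c$ for small $a$. By (5), we can fix $a$ so that $D$ outweighs the added cost term, up to $O_*(\omega_B)$. The information equals $h_0-\mathrm Eh_T$ and $R_T\ge0$, so taking expectations proves the claim. □

The next argument is a Bayesian version of the recursion behind the algorithms of Frank and Wolfe (1956) and Wynn (1970).

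**Proposition 3.6.** *For large $B$, we have $G(B)\ge\Phi(B)-C(\log B)/B$ if $k>0$. For $k=0$, the same holds with $\log^2B$ in place of $\log B$.*

*Proof.* Let $\tau_t$ be the norm of the third central moment tensor of $\pi_t$, plus $\mathrm E_t|\Theta-m_t|^4$. By Lemma A.3, $\tau_t=O_*(\varepsilon_tt^{-3/2})$ and $(t\Sigma_t)^{\pm1}=O_*(1)$. Expansion at $m_t$ gives, uniformly in $x$,

$$I_t(x)=\tfrac12\operatorname{tr}(\Sigma_tJ_x(m_t))+O(\tau_t),\qquad\mathrm E_tC_x=c_x(m_t)+O(\sigma_t^2).\tag{6}$$

For the first formula, write $p_\theta=p(\cdot\mid x,\theta)$ and $I_t(x)=\mathrm E_t\mathrm{KL}(p_\Theta\|p_{m_t})-\mathrm{KL}(\mathrm E_tp_\Theta\|p_{m_t})$. The last term is $O(\sigma_t^4)$.

Let $x=X_{t+1}$. Expanding the likelihood in Bayes' formula gives

$$m_{t+1}-m_t=\Sigma_t\nabla\log p(Y_x\mid x,m_t)+O(\tau_t),\qquad\Sigma_{t+1}-\Sigma_t=O(\tau_t).$$

Likelihood ratios are bounded, so $\Sigma_{t+1}\asymp\Sigma_t$. Thus $u_t:=\log\det\Sigma_{t+1}-\log\det\Sigma_t$ is $O_*(\varepsilon_tt^{-1/2})$. Since $\mathrm E_t\Sigma_{t+1}=\Sigma_t-\operatorname{Cov}_t(m_{t+1})$, concavity of $\log\det$ yields

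$$\begin{aligned}\mathrm E_tu_t&\le-\operatorname{tr}(\Sigma_tJ_x(m_t))+O_*(\varepsilon_tt^{-3/2})\\&\le-\mathrm E_tC_x\cdot\operatorname{tr}(\Sigma_tM(m_t))+O_*(\varepsilon_tt^{-3/2}).\end{aligned}$$

The second inequality uses (6), the myopic choice of $x$, and the fact that $M$ is an average of matrices $J_{x'}/c_{x'}$.

Put $\hat b_t=1+b_t$, so that $(\hat b_t/t)^{\pm1}=O_*(1)$, and define

$$\Psi_t:=\hat b_t\big[\log\det(\hat b_t\Sigma_t)+\varphi(\Theta)\big].$$

As $\varphi$ is Lipschitz by Lemma A.4, $\operatorname{Cov}_t(C_x,\varphi(\Theta))=O(\sigma_t^2)$. Hence

$$\begin{aligned}\mathrm E_t(\Psi_{t+1}-\Psi_t)&\le\mathrm E_tC_x\cdot\big[\log\det(\hat b_t\Sigma_t)+\mathrm E_t\varphi(\Theta)+d-\operatorname{tr}(\hat b_t\Sigma_tM(m_t))\big]+O_*(\varepsilon_tt^{-1/2})\\&\le\mathrm E_tC_x\cdot\big[\mathrm E_t\varphi(\Theta)-\varphi(m_t)\big]+O_*(\varepsilon_tt^{-1/2}),\end{aligned}$$

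where we applied $\lambda\ge1+\log\lambda$ to the eigenvalues of $\hat b_t\Sigma_tM(m_t)$.

Sum up to the last trial $T$. Lemma A.4 and the exponential tail of $T$ give

$$\mathrm E\Psi_T\le C+C\sum_{1\le t\le CB}t^{-1/2}\,\mathrm E\varepsilon_t.$$

By (1), this is $O(\log B)$ for $k>0$ and $O(\log^2B)$ for $k=0$. Since $\hat b_T=B+O(1)$, we have $\Psi_T=B[\log\det(B\Sigma_T)+\varphi(\Theta)]+O_*(1)$. The claim follows from $h_T\le\frac12\log\det(2\pi e\Sigma_T)$. □

*Proof of Theorem 3.1.* By (1), $B\,\mathrm E\varepsilon_B^2\le Cs_k(B)$. The two propositions therefore give the displayed bounds. The bound on $S$ follows from $\Phi(B+s)-\Phi(B)=\frac d2\log(1+s/B)$. □

### 3.5 Waste near the edge

**Proposition 3.7.** *Let $\theta_*$ be rigid. There are $c>0$ and a neighborhood $U$ of $\theta_*$ such that the myopic strategy satisfies $\mathrm E(R_n\mid\Theta=\theta)\ge cn$ for all large $n$ and all $\theta\in U$ with $0<\varrho(\theta)\le3/\sqrt n$.*

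*Proof.* Otherwise there are sequences $n\to\infty$ and $\theta\to\theta_*$ with $\varrho(\theta)\le3/\sqrt n$ and expected waste $o(n)$. Choose $t\in[n/2,n)$ so that the expected waste of trial $t+1$ is $o(1)$. By Markov's inequality and Lemma A.2, we can choose a history of length $t$ on which

- $R_t=o(t)$ and $\Delta_{X_{t+1}}(\theta)=o(1)$, and
- $\sqrt t\rho_t$ and the variable $Z$ of Lemma A.1 stay bounded.

Pass to a subsequence along which the empirical distribution of the placements converges and

$$\sqrt t\,\varrho(\theta)\to s,\qquad\nabla\ell_t(\theta)/\sqrt t\to g,\qquad F_t(\theta)/t\to A,\qquad X_{t+1}\to x_*.$$

By continuity of $\Delta$, the placement $x_*$ is efficient at $\theta_*$, and $A$ is an average of the Fisher matrices of efficient placements. The matrix $A$ is positive definite. Indeed, a nonzero null vector $v$ could be chosen with $\nu\cdot v\ge0$. The points $\theta+uv/\sqrt t$, for arbitrarily large fixed $u$, would then contradict the boundedness of $\sqrt t\rho_t$.

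Rescale the posterior by $w=\sqrt t(\vartheta-\theta)$. By Taylor's theorem and Lemma A.1, it converges, with all moments, to the density proportional to

$$(s+\nu\cdot w)^k\exp\big(g\cdot w-\tfrac12w^TAw\big),\qquad s+\nu\cdot w>0.$$

Let $\Sigma$ be its covariance. The variable $u=s+\nu\cdot w$ has a density $\chi$ on $(0,\infty)$ proportional to $u^k$ times a normal density of variance $v_0=\nu^TA^{-1}\nu$. Integration by parts gives

$$\frac{\operatorname{Var}u}{v_0}=\begin{cases}1-\chi(0)\,\mathrm Eu,&k=0,\\1+k\operatorname{Cov}(u,1/u),&k>0.\end{cases}$$

In both cases $\operatorname{Var}u<v_0$. The conditional distribution of $w$ given $u$ is the same as under the normal factor alone. It follows that

$$\Sigma^{-1}=A+\lambda\nu\nu^T,\qquad\lambda=\frac1{\operatorname{Var}u}-\frac1{v_0}>0.$$

By (6), $x_*$ maximizes $\operatorname{tr}(\Sigma J_x(\theta_*))/c_x(\theta_*)$. This contradicts rigidity. □

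### 3.6 A better strategy

We need two preliminary observations.

**Shortening a myopic run.** Let $T'$ and $T$ be the lengths of the same myopic run under budgets $B'\in[B/2,B]$ and $B$. Let $E$ be an event determined by the first $T'$ trials. By (2),

$$\mathrm E_t(h_t-h_{t+1})\le C\sigma_t^2\,\mathrm E_t(b_{t+1}-b_t).$$

Lemmas A.1 and A.2 and the monotonicity of $\rho_t$ give $\max_{T'\le t\le T}\sigma_t^2=O_*(1/B)$. Summing over $t$ and using (3), we obtain

$$\mathrm E(h_{T'}-h_T;E)\le C\,\frac{B-B'+1}B\int\Pr\nolimits_\theta(E)^{1/2}\pi(\theta)\,d\theta.\tag{7}$$

**Ignoring the edge.** Choose a prior $\tilde\pi$ with edge exponent $2$ on a cube containing $K$ in its interior. A *blind run* follows the myopic strategy computed from $\tilde\pi$. Under this prior, $\mathrm E\varepsilon_B^2=O(1/B)$. Comparing (4) and (5) with Proposition 3.6 shows that a blind run with a large budget $B$ satisfies

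$$\mathrm ER_T\le C\log B,\qquad\mathrm E|F_T(\Theta)-BM(\Theta)|^2\le CB\log B.\tag{8}$$

Here we used that $a_T$ is bounded outside a negligible event. Both variables in (8) are nonnegative and $\pi\le C\tilde\pi$. Hence (8) also holds when $\Theta$ is drawn from $\pi$.

*Proof of Theorem 3.2.* Put $\mu=B^{-(1+k)/2}$. It suffices to prove $V(B)-G(B)\ge c\mu$. Indeed, (7) gives $G(B+s)-G(B)\le C(s+1)/B$ for $s\le B$, whence $S(B)\ge cB\mu-1$. The upper bounds are in Theorem 3.1.

Fix a large $L$. All constants below are independent of $L$, and $B\to\infty$ with $L$ fixed. Set

$$B_0=\frac B{L^{11}},\qquad r_0=\frac{L^6}{\sqrt B},\qquad B_1=\frac B{L^7},\qquad r_1=\frac{L^4}{\sqrt B}.$$

Realize one myopic run and two blind runs, independently given $\Theta$. Let $\hat\theta_0$ be the mean of the $\tilde\pi$-posterior of the first blind run at budget $B_0$. Let $\hat\theta_1$ be the posterior mean of the myopic run at budget $B_1$. Define the events $E_i:=\{\varrho(\hat\theta_i)>r_i\}$. The new strategy is as follows.

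1. Perform the first blind run with budget $B_0$. If $E_0$ occurs, finish with the second blind run, with budget $B-B_0-\bar c$.
2. Otherwise, perform the myopic run with budget $B_1$, placing its trials without using the data of step 1. If $E_1$ occurs, finish with the second blind run, with budget $B-B_0-B_1-2\bar c$.
3. Otherwise, continue the myopic run to the budget $B':=B-B_0-\bar c$.

The strategy respects the budget, and its total cost is $B+O(1)$. It is regular, since it always contains a myopic or blind run with budget at least $B/2$. Let $h^*$ be its final posterior entropy, computed from $\pi$ and all its data. Let $h$ be that of the myopic run with budget $B$. Then $V(B)-G(B)\ge\mathrm E(h-h^*)$.

*The two decisions.* We have $\hat\theta_i-\Theta=O_*(B_i^{-1/2})=O_*(r_i/\sqrt L)$. Therefore, for every $q$,

$$\begin{aligned}\Pr\nolimits_\theta(E_i)&\le C(q)L^{-q}&&\text{if }\varrho(\theta)\le r_i/2,\\\Pr\nolimits_\theta(E_i^c)&\le C(q)L^{-q}\big(r_i/\varrho(\theta)\big)^q&&\text{if }\varrho(\theta)\ge2r_i.\end{aligned}\tag{9}$$

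By (1) and (3), any $Z=O_*(1)$ then satisfies

$$\begin{gathered}\mathrm E(|Z|;E_i^c)\le Cr_i^{k+1},\qquad\mathrm E(|Z|;E_0\cap E_1^c)\le C(q)L^{-q}\mu,\\\mathrm E(|Z|\varepsilon_B^3;E_1)\le CL^{4k-8}\mu.\end{gathered}\tag{10}$$

For the second bound, split the integral at $\varrho=r_0/2$. For the third, split it at $\varrho=r_1/2$.

*The event $E_1^c$.* Let $h'$ be the entropy after the myopic run with budget $B'$. Let $h''$ be the entropy after that run together with the first blind run. On $E_0^c\cap E_1^c$ we have $h^*=h''$, and in all cases $h^*-h''=O_*(1)$ by Lemma A.3.

The event $E_1$ is determined by the myopic run with budget $B'$, and conditioning reduces expected entropy. Thus $\mathrm E(h'';E_1^c)\le\mathrm E(h';E_1^c)$. By (7), (9) and (10),

$$\mathrm E(h-h^*;E_1^c)\ge-CL^{-11}r_1^{k+1}-C(q)L^{-q}\mu\ge-CL^{4k-7}\mu.\tag{11}$$

*The event $E_1$.* Apply (4) to both experiments, marking the terms of the new one with a star. The terms that depend only on $\Theta$ cancel, leaving

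$$h-h^*=\frac d{2B}(R-R^*)+D-D^*+\xi^*-\xi+O_*(\omega_B).$$

We bound the expectation of each term on $E_1$.

By (10), the remainder contributes at least $-CL^{4k-8}\mu-C/B$. Since $\xi^*-\xi$ has mean zero,

$$|\mathrm E(\xi^*-\xi;E_1)|=|\mathrm E(\xi^*-\xi;E_1^c)|\le CB^{-1/2}r_1^{k+1}=o(\mu).$$

On $E_1$, the new experiment consists of blind runs and, only if $E_0$ fails, a myopic run with budget $B_1$. Hence

$$a_T^*\le O_*(L^{-7})\mathbf 1_{E_0^c}+\zeta,$$

where $\zeta=O_*(1)$ and $\mathrm E\zeta^2\le C(\log B)/B$ by (8). For every $\eta\in(0,1)$, Hölder's inequality gives $\mathrm E[O_*(1)\zeta^2]\le C(\eta)(\mathrm E\zeta^2)^{1-\eta}$. For small $\eta$ this is $o(\mu)$, because $k<1$. Using $D\ge0$, (5) and (10), we get

$$\mathrm E(D-D^*;E_1)\ge-CL^{-14}r_0^{k+1}-CL^{4k-8}\mu-o(\mu)\ge-CL^{6k-8}\mu-o(\mu).$$

It remains to compare the wastes. The myopic trials of the new experiment form an initial segment of the myopic run, and this segment is empty on $E_0$. By (8),

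$$\mathrm E(R-R^*;E_1)\ge\mathrm E(R;E_0\cap E_1)-C\log B.$$

Put $n=\lfloor r_0^{-2}\rfloor$. For large $L$, the myopic run has at least $n$ trials. Consider $\theta\in U$ with $2r_0\le\varrho(\theta)\le3r_0$. Proposition 3.7, the bound $R_n\le Cn$ and (9) give

$$\mathrm E(R_n;E_0\cap E_1\mid\Theta=\theta)\ge cn/2.$$

These values of $\theta$ have prior probability at least $cr_0^{k+1}$. Consequently,

$$\frac1B\mathrm E(R;E_0\cap E_1)\ge\frac{c\,r_0^{k-1}}B=cL^{6k-6}\mu.$$

Together with (11), these estimates yield

$$\mathrm E(h-h^*)\ge\big(cL^{6k-6}-CL^{4k-7}-CL^{6k-8}-o(1)\big)\mu.$$

The first exponent is strictly the largest, so a sufficiently large fixed $L$ completes the proof. □

### 3.7 Discussion

The fraction $S(B)/B$ of the budget lost to myopia tends to zero in all our models. In Example 2.1 with a wide stimulus range, however, the absolute loss is of order $\sqrt B$ for a uniform prior and at most logarithmic for a prior that vanishes linearly at its edges. Thus the value of long-range planning cannot be read from the likelihood alone.

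The results have several limits. The strategy of Section 3.6 establishes the order of the gap, but its constants are small and we do not propose it for short experiments. We have not determined whether $\log B$ is the exact order for $k\ge1$. No point is rigid when $d=1$, so Theorem 3.2 says nothing about estimating a threshold alone. Models with unknown guessing or lapsing rates, and look-ahead strategies that replan after every trial, are not covered.

## A Lemmas

Here $\theta$ is the true value and $\vartheta$ is the variable of the posterior. Since each $l_j$ is affine and nonnegative on $K$,

$$\pi\big((1-s)\vartheta+s\vartheta'\big)\ge c(1-s)^C\pi(\vartheta),\qquad\vartheta,\vartheta'\in K,\quad0\le s<1.\tag{12}$$

In particular, multiplying the radius of a ball centered in $K$ by $\lambda\ge1$ multiplies its prior probability by at most $C\lambda^C$.

**Lemma A.1.** *For any strategy and any $n$, there is $Z=O_*(1)$, $Z\ge1$, with the following properties. Put $z_t=1+\sqrt n\rho_t$ and $\Lambda_t=C_1Z^2z_t^{1/3}$, where $C_1$ is a large constant. Then, for all $t\le n$:*

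1. *$|\nabla\ell_t(\theta)|+|H_t(\theta)-F_t(\theta)|\le Z\sqrt n$.*
2. *$\pi_t\{\|\vartheta-\theta\|_t>u\}\le2e^{-cu^2}$ whenever $u^2\ge\Lambda_t$. Consequently,*
$$\operatorname{tr}(A_t\Sigma_t)\le C\Lambda_t,\qquad\int|\vartheta-\theta|^j\pi_t(\vartheta)\,d\vartheta\le C(j)(\rho_t^2\Lambda_t)^{j/2}.$$
3. *$\rho_t\le C\Lambda_t\sigma_t$.*

*Proof.* Write $\ell_t(\vartheta)-\ell_t(\theta)=-\mathcal K_t(\vartheta)+W_t(\vartheta)$, where $\mathcal K_t$ is the sum of the Kullback–Leibler divergences of the trials and $W_t$ is a martingale. By (2) and smoothness in $\eta$,

$$2c_0\|\vartheta-\theta\|_t^2\le\mathcal K_t(\vartheta)\le C\|\vartheta-\theta\|_t^2,\qquad|v\cdot\nabla\mathcal K_t(\vartheta)|\le C\|v\|_t\|\vartheta-\theta\|_t.$$

Every derivative of $W_t$ is a martingale with bounded increments. The maximal Azuma inequality and Sobolev embedding give

$$\max_{t\le n}\sup_K\big(|\nabla W_t|+|\nabla^2W_t|\big)=O_*(\sqrt n),\tag{13}$$

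which proves statement 1.

For fixed $\vartheta,\vartheta'\in K$, the martingale $(\vartheta'-\theta)\cdot\nabla W_t(\vartheta)$ has increments bounded by $C|f_{X_t}(\vartheta'-\theta)|$. By Hoeffding's lemma and Ville's inequality, its absolute value ever exceeds $\frac12c_0\|\vartheta'-\theta\|_t^2+u$ with probability at most $2e^{-cu}$.

Take a maximal $n^{-1/2}$-separated subset of $K$, and give a pair of points the weight $1+\sqrt n|\vartheta-\theta|+\sqrt n|\vartheta'-\theta|$. At most $C\lambda^{2d}$ pairs in this subset have weight at most $\lambda$. Take a union bound, with $u$ multiplied by the fourth root of the weight, and pass to arbitrary pairs by (13). After enlarging $Z=O_*(1)$, we obtain

$$|(\vartheta'-\theta)\cdot\nabla W_t(\vartheta)|\le c_0\|\vartheta'-\theta\|_t^2+Z\big(1+\sqrt n|\vartheta-\theta|+\sqrt n|\vartheta'-\theta|\big)^{1/4}\tag{14}$$

for all $t\le n$ and $\vartheta,\vartheta'\in K$.

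Convexity of $K$ gives $|\vartheta-\theta|\le\rho_t\max\{1,\|\vartheta-\theta\|_t\}$. Integrate (14) along a segment. On the shell $u\le\|\vartheta-\theta\|_t\le2u$, with $u\ge1$, we get

$$\ell_t(\vartheta)-\ell_t(\theta)\le-c_0u^2+CZ(z_tu)^{1/4}.$$

On the ball $|\vartheta-\theta|\le n^{-1/2}$, the same difference is at least $-CZ$. By (12), the posterior probability of the shell is therefore at most

$$C(z_tu)^C\exp\big(CZ(z_tu)^{1/4}-c_0u^2\big).$$

For $u^2\ge\Lambda_t$ and $C_1$ large, this is at most $e^{-c_0u^2/2}$. Summing over dyadic shells proves statement 2.

For statement 3, let $K_t$ be the convex set $\{\vartheta\in K:\|\vartheta-\theta\|_t^2\le\Lambda_t\}$. By (14) and the bound on $\nabla\mathcal K_t$, any three points of $K_t$ satisfy

$$|(\vartheta'-\vartheta)\cdot\nabla\ell_t(\vartheta'')|\le C\Lambda_t.$$

Fix $\vartheta'\in K_t$. The map $\vartheta\mapsto\vartheta+(\vartheta'-\vartheta)/\Lambda_t$ changes $\ell_t$ on $K_t$ by at most $C$. By (12), it reduces posterior probabilities of subsets of $K_t$ by at most a constant factor.

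The part of $K_t$ within $2\sigma_t$ of $m_t$ has probability at least $1/2$. Its image has probability at least $c$, so by Chebyshev's inequality the image contains a point within $C\sigma_t$ of $m_t$. It follows that $|\vartheta'-m_t|\le C\Lambda_t\sigma_t$. Hence $\rho_t\le\operatorname{diam}K_t\le C\Lambda_t\sigma_t$. □

**Lemma A.2.** *The myopic strategy satisfies $\rho_n=O_*(n^{-1/2})$. It is therefore regular both with $n$ trials and with budget $n$.*

*Proof.* Statement 3 of Lemma A.1 gives $z_t\le CZ^2z_t^{1/3}(1+\sqrt n\sigma_t)$. Thus

$$z_t\le CZ^3(1+\sqrt n\sigma_t)^{3/2},\qquad\operatorname{tr}(A_t\Sigma_t)\le CZ^3(1+\sqrt n\sigma_t)^{1/2}.\tag{15}$$

Let $s=\min_{t<n}\sqrt n\sigma_t$, so that $s\le C\sqrt n$. Since $z_t$ is nonincreasing, it suffices to show $s=O_*(1)$. Suppose $s\ge1$ and put $\hat A_t=A_t+(n/s)\,\mathrm{Id}$. Then (15) gives $\operatorname{tr}(\hat A_t\Sigma_t)\le CZ^3(n/s)\sigma_t^2$.

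Finitely many $Q_x$ have a positive definite sum, and the mean costs are bounded above and below. By (2), the myopic choice therefore satisfies $\operatorname{tr}(Q_{X_{t+1}}\Sigma_t)\ge c\sigma_t^2$. Hence

$$\operatorname{tr}(Q_{X_{t+1}}\hat A_t^{-1})\ge\frac{\operatorname{tr}(Q_{X_{t+1}}\Sigma_t)}{\operatorname{tr}(\hat A_t\Sigma_t)}\ge\frac{cs}{Z^3n}.$$

We now use the standard determinant argument (see Lai and Wei, 1982). As $\det\hat A_{t+1}\ge\big(1+\operatorname{tr}(Q_{X_{t+1}}\hat A_t^{-1})\big)\det\hat A_t$,

$$\frac{cs}{Z^3}\le\log\frac{\det\hat A_n}{\det\hat A_0}\le d\log(1+Cs)\le C\sqrt s.$$

Thus $s\le CZ^6$. For the last claim, a run with budget $n$ has at least $n/\bar c$ trials. □

**Lemma A.3.** *In a regular family indexed by $n$:*

1. *$\int|\vartheta-\theta|^j\pi_T(\vartheta)\,d\vartheta=O_*(n^{-j/2})$ for each $j$. Also $\Sigma_T^{-1}=O_*(n)$ and $h_T+\frac d2\log n=O_*(1)$.*
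2. *The third central moments of $\pi_T$ are $O_*(\varepsilon_nn^{-3/2})$.*
3. *$h_T=\frac12\log\det(2\pi e\Sigma_T)+O_*(\omega_n)$ and $\Sigma_T^{-1}=H_T(m_T)+\Gamma_n+O_*(n\omega_n)$.*

*Proof.* Fix $\vartheta\in K$ and put $1/s=2+|\nabla\ell_T(\vartheta)|+\sqrt T$. By Taylor's theorem and (12), the posterior density on $(1-s)\vartheta+sK$ is at least $c\pi_T(\vartheta)$. Therefore

$$\pi_T(\vartheta)\le C\big(2+\sqrt T+|\nabla\ell_T(\theta)|+T|\vartheta-\theta|\big)^d.\tag{16}$$

Together with $\det\Sigma_T\ge ce^{2h_T}$, this bounds all quantities in the lemma by a power of $n+T$. The exponential tail of $T$ thus allows us to assume $T\le Cn$.

The moment bounds follow from Lemma A.1. They and (16) give $e^{-h_T}=O_*(n^{d/2})$ by Jensen's inequality. Since $\Sigma_T=O_*(1/n)$ and $\det\Sigma_T\ge ce^{2h_T}$, the rest of statement 1 follows.

Put $r=\varrho(\theta)\sqrt n$, and let $\Xi=O_*(1)$ bound both $Z$ and $z_T$. On the event $r\le C_2\Xi^{12}$, we have $1\le C_2\Xi^{12}\varepsilon_n$, so statements 2 and 3 follow from statement 1. On the complementary event, with $C_2$ large, we use Laplace's method.

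Let $g(w)=-\log\pi_T(\theta+w/\sqrt n)$ and $a=n^{-1/2}+r^{-3}$. Then $a\le C/r$ and $a^2\le2\omega_n$. On $|w|\le r/2$,

$$|\nabla^3g|\le Ca,\qquad|\nabla^4g|\le C\omega_n.$$

Since $\rho_T<\varrho(\theta)$, we have $\lambda_{\min}(A_T)\ge\rho_T^{-2}\ge n/\Xi^2$. By Lemma A.1, $|\nabla g(0)|\le C\Xi$, and the eigenvalues of $\nabla^2g$ lie between $c\Xi^{-2}$ and $C$ on the ball $|w|\le r^{1/4}$. Hence $g$ has an interior minimum $\hat w$ in this ball, with $|\hat w|\le C\Xi^3$.

By Lemma A.1, the posterior probability of $|w|>u$ is at most $2e^{-cu^2/\Xi^2}$ for $u\ge r^{1/4}$. The complement of the ball thus contributes $O(e^{-cr^{1/3}})$ to each moment. The same holds for the entropy, by (16) in one direction and the normal entropy bound in the other.

Inside the ball, write $v=w-\hat w$ and $P=\nabla^2g(\hat w)$. Then

$$g(w)-g(\hat w)=\tfrac12v^TPv+g_3(v)+O(\omega_n|v|^4),$$

where $g_3$ is a cubic form with coefficients $O(a)$. The density is therefore proportional to

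$$e^{-v^TPv/2}\big(1-g_3(v)+O(\omega_n(|v|^4+|v|^6))\big).$$

As $g_3$ is odd, integration gives the following, with implied constants polynomial in $\Xi$:

- the mean is $\hat w+O(a)$, and the third central moments are $O(a)$;
- the covariance is $P^{-1}+O(\omega_n)$;
- the entropy is $\frac12\log\det(2\pi eP^{-1})+O(\omega_n)$.

Finally, $nP$ equals $H_T-\nabla^2\log\pi$ at the point $\theta+\hat w/\sqrt n$. Moving the argument of $H_T$ to $m_T$ changes $P$ by $O(a/\sqrt n)$. Moving that of $\nabla^2\log\pi$ to $\theta$ changes it by $O(r^{-3})$. Both errors are $O(\omega_n)$, again with constants polynomial in $\Xi$. This proves statements 2 and 3. □

**Lemma A.4.** *The function $\varphi$ is Lipschitz on $K$. For the myopic strategy,*

$$\mathrm E\big(\mathrm E_t\varphi(\Theta)-\varphi(m_t)\big)^+\le C/t.$$

*Proof.* Work on a large ball containing $K$. At any point, fix an optimal mixture of the matrices $J_x/c_x$ and let the parameter vary. The resulting $\log\det$ touches $\varphi$ from below, and its second derivatives are uniformly bounded nearby. Hence $\phi:=\varphi+C|\cdot|^2$ is convex, which proves the first claim.

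Let $g$ be a subgradient of $\phi$ at $m_t$, and put

$$u(s)=\phi\big(m_t+s(\Theta-m_t)\big)-\phi(m_t)-s\,g\cdot(\Theta-m_t).$$

Then $\mathrm E_t\varphi(\Theta)-\varphi(m_t)\le\mathrm E_tu(1)$. The function $u$ is convex and nonnegative with $u(0)=0$. Therefore

$$u(1)\le u(3)+u(-1)-2u(1)\le\Omega(\Theta,2|\Theta-m_t|),$$

where

$$\Omega(\theta,r):=\sup_{|v|\le r}\big[\phi(\theta+v)+\phi(\theta-v)-2\phi(\theta)\big].$$

The bracket is convex and even in $v$. So $\Omega(\theta,r)$ is at most the sum of the second differences with step $dr$ in the $d$ coordinate directions. Integrating these along lines, and using that $\pi$ is bounded, gives $\mathrm E\,\Omega(\Theta,r)\le Cr^2$ for $r\le4\operatorname{diam}K$.

By Lemmas A.2 and A.3, $\Pr_\theta\{|\Theta-m_t|>2^j/\sqrt t\}\le C8^{-j}$ uniformly in $\theta$. Summing over dyadic ranges gives $\mathrm Eu(1)\le C\sum_{j\ge0}8^{-j}4^j/t\le C/t$. □
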